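# The Fluctuation–Adaptation Law of Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning, beliefs keep fluctuating while the state of nature is at rest. This work determines how much public fluctuation adaptation requires. Each agent is assigned two steady-state probabilities: that of making a wrong decision, and that of sending anything other than its routine message. For every strongly connected network and every such assignment, we find the asymptotically smallest adaptation time of every agent, over all strategies. The answer is a *threshold cascade* on the graph, and one strategy attains it for all agents at once. In particular, $N$ equal agents that err with probability $p$ and fluctuate with probability $f\ge p$ can adapt exactly $\min\{N,\log p/\log f\}$ times faster than an isolated agent. We also show that Bayesian agents who track a slow Markov chain and publish rounded beliefs attain this law, and we obtain their asymptotic error probability as a function of the rounding precision.

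## I. Introduction

Social learning lets a network of agents identify a hypothesis from streaming data that no single agent may be able to interpret alone [1]. When the hypothesis can change, the agents must also be able to revise their conclusions. Bordignon, Matta and Sayed introduced the Adaptive Social Learning (ASL) strategy for this purpose [2]. They observed that its beliefs oscillate in steady state, and they identified these oscillations as the source of adaptation. They also showed that the oscillations die out as the error probability is driven to zero. This raises a basic question: how much must an agent be *seen* to waver for the network to adapt quickly?

As an example, take ten equally good weather stations, each required to be wrong with probability $p$ in settled weather. By pooling their data they can follow a change ten times faster than one station. Suppose that in settled weather a station departs from its routine bulletin with probability $f$. Our results show that, for small $p$, the best possible speed-up is $1$ if $f=p$ and is $2$ if $f=p^{1/2}$. It reaches $10$ only when $f$ is as large as $p^{1/10}$. This holds however long the bulletins are and however they are encoded.

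This work makes three contributions: *i)* a lower bound on the time each agent needs to abandon an obsolete hypothesis and to find the new one, valid for all strategies and all individual error and fluctuation levels (Theorem 1); *ii)* a strategy that meets the bound at every agent simultaneously (Theorem 2); *iii)* a proof that Bayesian agents exchanging rounded beliefs meet the bound without a designed protocol, on any strongly connected graph (Theorem 3).

Earlier analyses of adaptation concern specific belief recursions. They give the error exponents and adaptation times of ASL [3], its best combination weights [4], and its error scaling under rare Markov transitions [5]. The centralized benchmarks are due to Lorden [6] and to Khasminskii and Zeitouni [7]. Mei [8] showed that one-bit local alarms give a fusion center the centralized detection delay. For equal sensors, his rule corresponds to the point $f=p^{1/N}$ of our law.

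For a fixed state, learning from observed actions is known to have bounded speed [9], [10], although it can improve on isolation [11]. Closest to our converse is Brandl's bound on the slowest agent under arbitrary strategies [12], from which we borrow the idea of changing measure on the first agent to deviate. For a changing state, Lévy, Pęski and Vieille [13] identify the tension between consensus and responsiveness among short-lived agents. Threshold cascades go back to Granovetter [14], and the value of hasty agents to cautious ones was observed in [15]. To our knowledge, the optimal adaptation time under fluctuation constraints has not been determined before.

## II. Problem Formulation

### A. Network and Data

There are $N\ge2$ agents on a strongly connected directed graph. Agent $k$ receives messages from a set $\mathcal N_k$ of other agents, and paths follow the direction of the messages. The state of nature belongs to $\Theta=\{1,\dots,H\}$, with $H\geq 2$. When the state at time $i$ is $\theta$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta)$. Define

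$$x_{k,i}(\theta',\theta)\triangleq\log\frac{L_k(\xi_{k,i}|\theta')}{L_k(\xi_{k,i}|\theta)},\qquad d_k(\theta',\theta)\triangleq\mathbb E_{\theta'}[x_{k,i}(\theta',\theta)].$$

**Assumption 1 (Finite divergences).** All $d_k(\theta',\theta)$ are finite. □

**Assumption 2 (Global identifiability).** If $\theta'\ne\theta$, then $d_k(\theta',\theta)>0$ for some $k$. □

**Assumption 3 (Independence).** Given the states, the data are independent across time and agents. □

These assumptions hold throughout. When the pair $(\theta',\theta)$ is understood, we write $d(\mathcal S)=\sum_{\ell\in\mathcal S}d_\ell$, $d_{\rm sum}=\sum_\ell d_\ell$ and $d_{\max}=\max_\ell d_\ell$.

### B. Errors and Fluctuations

At time $i$, agent $k$ makes a decision $\hat\theta_{k,i}\in\Theta$ and broadcasts a message $m_{k,i}$ from an arbitrary alphabet. Both may be any measurable functions of its data up to time $i$, the messages its neighbors sent before time $i$, and a shared random seed that is independent of the data. A strategy also designates a *routine message* $m_k(\theta)$ for each agent and hypothesis.

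We consider strategies indexed by a parameter $n\to\infty$, which plays the role of the inverse step-size in ASL. Fix *error exponents* $\alpha_k>0$ and *fluctuation exponents* $\beta_k\ge0$. A strategy is *admissible* if, under every constant state $\theta$, for every $k$ and all sufficiently large $i$,

$$\mathbb P_\theta[\hat\theta_{k,i}\ne\theta]\le e^{-n\alpha_k+o(n)},\qquad \mathbb P_\theta[m_{k,i}\ne m_k(\theta)]\le e^{-n\beta_k+o(n)}.\tag{1}$$

The $o(n)$ terms do not depend on $i$.

**Remark 1 (Two extremes).** The choice $\beta_k=0$ leaves messages unconstrained and includes the exchange of real-valued beliefs. Agents who observe only each other's decisions have $\beta_k=\alpha_k$. Rounded beliefs and event-triggered transmissions lie in between. □

### C. Reaction and Adaptation

Let the state be $\theta$ up to time $i_0$ and $\theta'\neq\theta$ afterwards. The change occurs in steady state, meaning that $i_0\to\infty$ before $n\to\infty$. Consider the instants in $(i_0+tn,\,i_0+n^2]$.

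- Agent $k$ *reacts in time $t$* if the expected number of these instants with $\hat\theta_{k,i}=\theta$ is $o(n)$.
- Agent $k$ *adapts in time $t$* if the expected number with $\hat\theta_{k,i}\ne\theta'$ is $o(n)$.

The two notions correspond to the two phases in the introductory experiment of [2]. There, an agent first persists in the old hypothesis and then spends time on a third one.

## III. The Fluctuation–Adaptation Law

### A. The Cascade

For a set $\mathcal C$ of agents, let $\mathcal R_k(\mathcal C)$ consist of $k$ and all agents having a path to $k$ whose vertices, other than $k$, lie in $\mathcal C$. These are the agents whose data can reach $k$ when only the members of $\mathcal C$ depart from routine.

Fix a change $\theta\to\theta'$ and a time $t\ge0$. Start from $\mathcal C=\emptyset$ and apply the following rule as long as possible:

$$\text{add any agent } j\notin\mathcal C\ \text{ such that }\ t\,d(\mathcal R_j(\mathcal C))\ge\beta_j.\tag{2}$$

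By monotonicity, the final set $\mathcal C(t)$ does not depend on the order of additions. Put $\mathcal R_k(t)\triangleq\mathcal R_k(\mathcal C(t))$, written $\mathcal R_k^{\theta\theta'}(t)$ when the change must be specified. This is a nondecreasing, right-continuous step function of $t$, and it contains all agents for large $t$. Define

$$T_k^{\rm rea}(\theta,\theta')\triangleq\min\{t:\ t\,d(\mathcal R_k(t))\ge\alpha_k\}.\tag{3}$$

A hypothesis $\theta''\notin\{\theta,\theta'\}$ is a *twin* of $\theta'$ for agent $k$ at time $t$ if

$$d_\ell(\theta',\theta'')=0\quad\text{for all }\ell\in\mathcal R_k^{\theta\theta'}(t)\cup\mathcal R_k^{\theta\theta''}(t).$$

The set of twins shrinks with $t$ and is eventually empty. Define

$$T_k^{\rm ada}(\theta,\theta')\triangleq\min\{t\ge T_k^{\rm rea}(\theta,\theta'):\ \theta'\text{ has no twin for $k$ at time }t\}.\tag{4}$$

### B. Optimal Times

**Theorem 1 (Limits of adaptation).** *Consider any admissible strategy, any agent $k$ and any change $\theta\to\theta'$.*

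*i) If $t<T_k^{\rm rea}(\theta,\theta')$, then with probability tending to one, agent $k$ decides $\theta$ at every instant of $(i_0,i_0+tn]$.*

*ii) If $t<T_k^{\rm ada}(\theta,\theta')$, then agent $k$ fails to adapt in time $t$ either to this change or to a change from $\theta$ to a twin of $\theta'$.*

*Proof:* See Appendix A. ∎

The difficulty is that a routine message can itself be informative. An agent outside $\mathcal C(t)$ might object whenever it hears an alarm that its own data contradict, and then the absence of an objection would count as evidence. The proof shows that no such arrangement improves on (2).

**Theorem 2 (Simultaneous achievability).** *For any exponents $\{\alpha_k,\beta_k\}$, there is an admissible strategy with messages in $\Theta$ under which every agent $k$ reacts in time $T_k^{\rm rea}(\theta,\theta')$ and adapts in time $T_k^{\rm ada}(\theta,\theta')$ to every change $\theta\to\theta'$. These guarantees, and (1), hold as soon as $\theta$ has been in force for $n^{3/2}$ instants, whatever the earlier states were. If $\alpha_k=\beta_k$ for all $k$, the messages can be the decisions themselves.*

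*Proof:* See Appendix B. ∎

Together, the theorems show that (3) is the optimal reaction time and that

$$\boxed{\ \text{agent $k$ can adapt in time $t$ to all changes from }\theta\iff t\ge\max_{\theta'\ne\theta}T_k^{\rm ada}(\theta,\theta').\ }$$

Once the exponents are fixed, there is no trade-off between the speeds of different agents. The theorems also tell when a wrong intermediate hypothesis is forced. If $T_k^{\rm rea}<T_k^{\rm ada}$, an agent that reacts as early as possible must, for some change, spend an expected time of order $n$ on a hypothesis that is neither the old nor the new one.

### C. Two Consequences

**Corollary 1 (Gain from cooperation).** *If all agents have the same exponents $\beta\le\alpha$, then on every strongly connected graph*

$$\boxed{\ T_k^{\rm rea}=T_k^{\rm ada}=\max\left\{\frac{\beta}{d_{\max}},\ \frac{\alpha}{d_{\rm sum}}\right\}.\ }\tag{5}$$

*Proof:* For $t<\beta/d_{\max}$, the set $\mathcal C(t)$ is empty and $td_k<\alpha$. For $t\ge\beta/d_{\max}$, the best-informed agent joins it. Every other agent then joins along a path from that agent. Thus $\mathcal R_k(t)$ contains all agents and there are no twins. ∎

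An isolated agent needs time $\alpha/d_k$. With equal divergences, the speed-up is therefore $\min\{N,\alpha/\beta\}$.

**Corollary 2 (Exchange of decisions).** *Agents who exchange only decisions can all adapt in time $t$ to all changes if and only if, for each change, they can be ordered as $k_1,\dots,k_N$ so that*

$$\alpha_{k_j}\le t\,d\big(\mathcal R_{k_j}(\{k_1,\dots,k_{j-1}\})\big),\qquad j=1,\dots,N.\tag{6}$$

*Proof:* Here $\beta_k=\alpha_k$, so $T_k^{\rm rea}\le t$ exactly when $k\in\mathcal C(t)$. Condition (6) says that $\mathcal C(t)$ contains all agents, in which case there are no twins. ∎

If all divergences equal $d$, then (6) forces the $j$-th smallest exponent to be at most $jtd$. On a connected undirected graph, the ladder $td,2td,\dots,Ntd$ is attained by any ordering whose initial segments are connected. Agents who accept unequal reliability can thus reach an average exponent $(N+1)td/2$, whereas equal reliability limits everyone to $td$.

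## IV. Small-$\varepsilon$ Analysis of Bayesian Agents

The strategy in Theorem 2 is a designed protocol. We now show that (5) also describes agents who simply apply Bayes' rule and publish their beliefs with finite precision.

Let the state $\theta_i$ be a stationary Markov chain with transition probabilities $\varepsilon q_{\theta\theta'}$ for $\theta'\ne\theta$. The rates $q_{\theta\theta'}$ are fixed and irreducible, with stationary distribution $\nu$. Let $\mu_{k,i}$ be the exact posterior of $\theta_i$ given everything agent $k$ has observed. The agent decides for a maximizer of $\mu_{k,i}$. It broadcasts the entries of $\mu_{k,i}$ rounded to the nearest multiple of

$$\gamma=1/\lceil\varepsilon^{\beta-1}\rceil,\qquad 0\le\beta<1.$$

Set $n=\log(1/\varepsilon)$ and $p_{k,i}=\mathbb P[\hat\theta_{k,i}\ne\theta_i]$. The next assumption is used only for Theorem 3.

**Assumption 4 (Informative, light-tailed data).** For all $k$ and $\theta'\neq\theta$, we have $d_k(\theta',\theta)>0$ and $\mathbb E_{\theta'}[e^{s\,x_{k,i}(\theta',\theta)}]<\infty$ for some $s>0$. □

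**Theorem 3 (Bayesian agents attain the law).** *Under Assumptions 1–4, for every agent $k$, as $\varepsilon\to0$ and uniformly in $i\ge n^2$,*

$$\boxed{\ p_{k,i}=(1+o(1))\,\varepsilon\log\frac1\varepsilon\sum_{\theta\ne\theta'}\nu_\theta q_{\theta\theta'}\max\left\{\frac{\beta}{d_{\max}(\theta',\theta)},\frac1{d_{\rm sum}(\theta',\theta)}\right\}.\ }\tag{7}$$

*Proof:* See Appendix C. ∎

These agents obey the bounds in (1) with exponents $1$ and $\beta$, and each change costs them exactly the time in (5). Expression (7) equals the centralized error of [7] precisely when $\beta\le d_{\max}/d_{\rm sum}$ for all possible transitions. For equal agents, this requires a resolution of order $\varepsilon^{1-1/N}$. The gain from cooperation is therefore carried by the remote digits of beliefs that look almost certain.

The proof does not compute the posteriors. It shows that a substantial belief at one agent is, with overwhelming probability, shared by all agents and supported by the recent data of each. If the belief is still below the centralized level, the agent's older data raise it further. The argument combines an imitation principle, as in [10], with a large-deviations form of the idea that agreement forces aggregation [16].

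## V. Illustrative Examples

### A. Laplace Observations

Consider the ten-agent model in Table I of [2] and the change $1\to3$. Six agents have divergence $1/e$ and four have divergence zero. With common exponents $\beta\le\alpha$, the optimal adaptation time is $e\max\{\beta,\alpha/6\}$. Centralized speed at error probability $p$ requires fluctuations with probability $p^{1/6+o(1)}$ or more.

### B. Position in the Graph

Three agents with unit divergences exchange decisions on an undirected path. If their exponents, read along the path, are $(1,2,3)$, all adapt in time $1$. If they are $(1,3,2)$, the optimal times are $(1,3/2,3/2)$. The cautious middle agent blocks the cascade until $2t\ge3$.

### C. Identification Through Silence

Two agents exchange decisions with exponents $(1,4)$. The state moves from $1$ to either $2$ or $3$. Agent 1 cannot separate $2$ from $3$, and $d_1(2,1)=d_1(3,1)=1$. Agent 2 cannot separate $1$ from $2$, and $d_2(3,1)=1$.

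Agent 2 joins the cascade at time $2$ under state $3$, and at time $4$ under state $2$. Hence $T_1^{\rm rea}=1$ and $T_1^{\rm ada}=2$ for both changes. Under state $2$, agent 1 finds the truth at time $2$ because its neighbor has not yet changed its decision.

## VI. Conclusion

We determined the optimal reaction and adaptation times of every agent in terms of the steady-state probabilities of error and of public fluctuation. An agent's data become available to others only when the evidence within its reach covers its own fluctuation exponent. Bayesian agents with a common rounding precision attain the resulting limit. The results concern fixed networks with independent data. Dependent data, and Bayesian agents with unequal precisions, remain open.

## Appendix A: Proof of Theorem 1

Fix $\theta,\theta'$ and $t$, and call $(i_0,i_0+tn]$ the *window*. For a set $\mathcal S$ of agents, let $\mathbb Q_{\mathcal S}$ be the law under which, during the window, agents in $\mathcal S$ receive data from $\theta'$ and all others receive data from $\theta$. The *past*, meaning the seed and the data up to $i_0$, has the same law for every $\mathcal S$. Write $\mathbb P=\mathbb Q_\emptyset$, and write $\mathbb Q$ when $\mathcal S$ contains all agents. We use only that (1) holds under $\mathbb P$ during the window. The law of the past is otherwise arbitrary.

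Let $Z=\log(d\mathbb Q_{\mathcal S}/d\mathbb P)$. For any event $A$ determined by the end of the window and any $h$,

$$\mathbb Q_{\mathcal S}[A]\le e^h\,\mathbb P[A]+\mathbb Q_{\mathcal S}[Z>h].\tag{8}$$

By the law of large numbers, $Z/n\to t\,d(\mathcal S)$ in probability under $\mathbb Q_{\mathcal S}$. Therefore

$$\mathbb P[A]\le e^{-na+o(n)}\ \text{ with }\ a>t\,d(\mathcal S)\quad\Longrightarrow\quad\mathbb Q_{\mathcal S}[A]\to0.\tag{9}$$

**Lemma 1 (Locality).** *If $\mathcal S\supseteq\mathcal R_k(t)$, the laws of agent $k$'s decision sequence in the window under $\mathbb Q_{\mathcal S}$ and under $\mathbb Q$ are at total variation distance $o(1)$.*

*Proof:* Using the same data and seed, define a *muted system*. In it, every message computed during the window by an agent $j\notin\mathcal C(t)$ is replaced by $m_j(\theta)$ before delivery. By induction on time, everything that any agent $j$ computes in the muted system during the window is a function of the past and of the data of $\mathcal R_j(t)$. By Assumption 3, its law under $\mathbb Q_{\mathcal S}$ depends on $\mathcal S$ only through $\mathcal S\cap\mathcal R_j(t)$.

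For $j\notin\mathcal C(t)$, let $B_j$ be the event that $j$ computes a message other than $m_j(\theta)$ during the window in the muted system. Let $A_j$ be the corresponding event in the real system, and put $B=\bigcup_jB_j$. The two systems agree up to and including the first computation of such a message. Hence they agree throughout the window outside $B$, and

$$B=\bigcup_{j\notin\mathcal C(t)}(A_j\cap B_j).$$

We prove that $\mathbb Q_{\mathcal S}[B]\to0$ for *every* $\mathcal S$, by induction on $|\mathcal S|$. Take $j\notin\mathcal C(t)$.

- Suppose $\mathcal S\subseteq\mathcal R_j(t)$, which includes the base case $\mathcal S=\emptyset$. Since (2) does not add $j$, we have $t\,d(\mathcal S)<\beta_j$. A union bound in (1) gives $\mathbb P[A_j]\le e^{-n\beta_j+o(n)}$. Thus $\mathbb Q_{\mathcal S}[A_j]\to0$ by (9).
- Otherwise, $\mathcal S'=\mathcal S\cap\mathcal R_j(t)$ is smaller than $\mathcal S$, and $\mathbb Q_{\mathcal S}[B_j]=\mathbb Q_{\mathcal S'}[B_j]\le\mathbb Q_{\mathcal S'}[B]\to0$.

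This completes the induction. The real and muted decisions therefore agree with probability $1-o(1)$ under every $\mathbb Q_{\mathcal S}$. The muted decisions of $k$ have the same law for all $\mathcal S\supseteq\mathcal R_k(t)$, which proves the lemma. ∎

For part *i)*, take $\mathcal S=\mathcal R_k(t)$, so that $t\,d(\mathcal S)<\alpha_k$. By (1) and (9), the $\mathbb Q_{\mathcal S}$-probability that $k$ decides anything other than $\theta$ in the window tends to zero. Lemma 1 transfers this to $\mathbb Q$.

For part *ii)*, choose $t_1\in(t,T_k^{\rm ada})$. If $t_1<T_k^{\rm rea}$, part *i)* gives at least $(t_1-t-o(1))n$ expected errors after time $i_0+tn$. Otherwise $\theta'$ has a twin $\theta''$ at time $t_1$. Let $\mathcal S=\mathcal R_k^{\theta\theta'}(t_1)\cup\mathcal R_k^{\theta\theta''}(t_1)$. The law $\mathbb Q_{\mathcal S}$ is the same for the two changes.

Applying Lemma 1 to each change shows that the decisions of $k$ up to $i_0+t_1n$ have asymptotically the same law under both. No decision is correct under both. The two expected error counts in $(i_0+tn,i_0+t_1n]$ thus sum to at least $(t_1-t-o(1))n$. ∎

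## Appendix B: Proof of Theorem 2

We use two standard consequences of Chernoff's bound and the identity $\mathbb E_{\theta'}[e^{-x_{k,i}(\theta',\theta)}]=1$. First, a sum of $s$ such log-likelihood ratios falls below its mean by a fixed multiple of $s$ with probability exponentially small in $s$. Second, a local maximum-likelihood (ML) estimate from $s$ samples is *correct* with probability at least $1-He^{-cs}$. Here "correct" means that the estimate has the same local likelihood as the true state. The letter $c$ denotes positive constants.

### A. The Strategy

The agents know the graph and the divergences, and they share a clock. Time is divided into *blocks* of $b=\lceil n^{2/3}\rceil$ instants and *epochs* of $M=b^2$ instants. Let $\Lambda=\lceil n\max_k\max\{\alpha_k,\beta_k\}\rceil$.

**Anchors.** Write $\theta\sim_{k,r}\theta'$ if $d_\ell(\theta',\theta)=0$ for every $\ell$ having a path of at most $r$ edges to $k$. These equivalence relations become finer as $r$ grows, and $\sim_{k,N-1}$ is equality.

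Agent $k$ holds an *anchor* $a_k\in\Theta$, which is fixed during each epoch and is sent at the first instant of each block. At the end of an epoch, the agent computes the ML estimate $z_k$ from its data in that epoch. Its next anchor is a hypothesis $\theta$ satisfying the longest possible initial segment of the following list:

- condition $0$: $\theta\sim_{k,0}z_k$;
- condition $r$, for $r=1,\dots,N-1$: $\theta\sim_{\ell,r-1}a_\ell$ for all $\ell\in\mathcal N_k$.

**Reports.** At the last instant $i$ of each block, agent $\ell$ makes a *report*. It contains the agent's label, its ML estimate from that block, and, for all ordered pairs of hypotheses, the integer

$$Y_\ell(\theta',\theta)=\min\Big\{\Lambda,\ \Big\lfloor\max_{0\le s\le \min\{M,i\}}\ \sum_{j=i-s+1}^{i}x_{\ell,j}(\theta',\theta)\Big\rfloor\Big\}.$$

A report has age zero in the next block, and its age increases by one per block. At the start of each block, an agent forms a *table* with the freshest report it has from each agent, itself included. Reports of age $N$ or more are discarded.

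If agent $k$'s anchors in the current and the $2N$ preceding epochs are not all equal, it sets $V_k=\infty$. Otherwise it adds the local CUSUM statistics, as in [17]:

$$V_k=\max_{\theta'\ne a_k}\ \sum_{\ell\text{ in the table}}Y_\ell(\theta',a_k).$$

**Guesses.** A hypothesis is *compatible* if, for each $\ell$ in the table, it is $\sim_{\ell,0}$-equivalent to the reported ML estimate. The anchor is *settled* if it is the same in the current and the $N$ preceding epochs.

If the anchor is settled and compatible, the *guess* $g_k$ is the anchor. Otherwise, let $a$ be the anchor of $2N$ epochs ago and let $\mathcal R$ be the set of agents in the table. The guess is a compatible $\theta'\ne a$ that maximizes

$$\sigma(\theta')=\sup\{t\ge0:\ \mathcal R_k^{a\theta'}(t)\subseteq\mathcal R\},\qquad\sup\emptyset=-\infty.\tag{10}$$

If no such hypothesis exists, $g_k=a_k$. Initial values are arbitrary, and tables start empty.

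**Outputs.** During a block, the agent decides $g_k$ if $V_k\ge n\alpha_k$, and $a_k$ otherwise. It is *awake* if $V_k\ge n\beta_k$. An agent that is not awake sends $a_k$ throughout the block. An awake agent sends $a_k$, then two distinct symbols as a flag, and then its table with the ages. This takes $O(\log n)$ *reserved* instants. It sends $g_k$ for the rest of the block. The routine message is $m_k(\theta)=\theta$.

### B. Steady State

**Lemma 2 (Anchors).** *After $N$ consecutive epochs in state $\theta$ in which all estimates $z_k$ are correct, all anchors equal $\theta$.*

*Proof:* We show that after $r+1$ such epochs, $a_k\sim_{k,r}\theta$ for all $k$. For $r=0$, this follows from condition $0$. For $r\geq1$, the induction hypothesis shows that $\theta$ satisfies conditions $0,\dots,r$, so the new anchor does too. It is therefore equivalent to $\theta$ under $\sim_{k,0}$ and under $\sim_{\ell,r-1}$ for every $\ell\in\mathcal N_k$. This is the claim. ∎

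Suppose the state has been $\theta$ in the current and the $3N$ preceding epochs. For large $n$, this spans fewer than $n^{3/2}$ instants. Except with probability $O(e^{-cM})$, all anchors in the current and the $2N$ preceding epochs equal $\theta$.

In that case, $V_k\ge h$ implies $\sum_\ell\bar Y_\ell(\theta')\ge h$ for some $\theta'$, where $\bar Y_\ell(\theta')$ is the largest $Y_\ell(\theta',\theta)$ in the last $N$ reports of $\ell$. These variables are independent across agents and take values in $\{0,\dots,\Lambda\}$. The maximal inequality for the likelihood-ratio martingale, run backwards in time, gives $\mathbb P[\bar Y_\ell(\theta')\ge y]\le Ne^{-y}$. Summing over their possible values yields

$$\mathbb P[V_k\ge h\ \text{ or }\ a_k\ne\theta]\le HN^N(\Lambda+1)^Ne^{-h}+O(e^{-cM}).$$

Since $M/n\to\infty$, the choices $h=n\alpha_k$ and $h=n\beta_k$ prove (1).

### C. After a Change

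Let the state be $\theta$ for at least $n^{3/2}$ instants up to $i_0$, and $\theta'$ afterwards. Fix $t\ge T_k^{\rm rea}$ and $t_1>t$. Let $G$ be the event that the following hold within $(i_0-n^{3/2},i_0+n^2]$:

- all ML estimates from blocks or epochs lying on one side of the change are correct;
- every report made from time $i_0+t_1n$ on has $Y_\ell(\theta',\theta)\ge\min\{\Lambda,tnd_\ell\}$.

The second condition is automatic if $d_\ell=0$. Otherwise, apply Chernoff's bound to the last $\lfloor t_1n\rfloor$ samples. A union bound gives $\mathbb P[G^c]=o(n^{-2})$. We now work on $G$.

Number the epochs so that epoch $0$ contains $i_0+1$. By Lemma 2, all anchors equal $\theta$ in epochs $-2N,\dots,0$, and equal $\theta'$ from epoch $N+1$ on. Consequently, in epochs $0,\dots,2N$:

- each agent $j$ has $a_j=\theta$ or $V_j=\infty$;
- the old anchor $a$ in (10) is $\theta$;
- a settled anchor is either $\theta$ or $\theta'$.

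List $\mathcal C(t)$ as $k_1,k_2,\dots$ in an order produced by (2). We claim that $k_j$ is awake in every block of these epochs that starts after $i_0+t_1n+jNb$.

By induction, $k_1,\dots,k_{j-1}$ were awake in the $N-1$ preceding blocks. Reports advance one edge per block through awake agents. Hence the table of $k_j$ contains a report from every member of $\mathcal R_{k_j}(\{k_1,\dots,k_{j-1}\})$, made no earlier than $i_0+t_1n$. Either $V_{k_j}=\infty$, or the anchor is $\theta$ and (2) gives $V_{k_j}\ge n\beta_{k_j}$. This proves the claim.

The same reasoning applies to agent $k$ in every block of these epochs starting after $i_0+t_1n+(N+1)Nb$. Its table covers a set $\mathcal R\supseteq\mathcal R_k(t)$, and $V_k\ge n\alpha_k$, so it decides $g_k$. The hypothesis $\theta'$ is compatible. The hypothesis $\theta$ is not, since $d(\mathcal R_k(t))>0$. Thus $g_k\ne\theta$.

Now suppose $t\ge T_k^{\rm ada}$. If the anchor is settled and compatible, it equals $\theta'$. Otherwise (10) is used, and right-continuity gives $\sigma(\theta')>t$. Any other compatible $\theta''$ has the same likelihoods as $\theta'$ on $\mathcal R$. Since it is not a twin, $\mathcal R_k^{\theta\theta''}(t)\not\subseteq\mathcal R$, and so $\sigma(\theta'')\le t$. In both cases $g_k=\theta'$.

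From epoch $2N+1$ on, the anchor $\theta'$ is settled and compatible, so every decision is correct. The expected counts in Section II-C are therefore at most $(t_1-t)n+o(n)$. The strategy does not depend on $t_1$, so we may let $t_1\downarrow t$.

Finally, if $\alpha_k=\beta_k$ for all $k$, messages and decisions differ only at reserved instants. Redefine the decision to be the message there. Epochs $0,\dots,3N$ contain $O(b\log n)=o(n)$ such instants. After these epochs, the steady-state bound applies to $\theta'$ and contributes $o(1)$ expected errors. ∎

## Appendix C: Proof of Theorem 3

Write $T_{\theta\theta'}$ for the maximum in (7). Choose $w=\lceil K_0n\rceil$, with $K_0>1+\max T_{\theta\theta'}$ so large that a local ML estimate from $w$ samples of a constant state errs with probability at most $\varepsilon^2$. All estimates below hold for large $n$, uniformly in the time indices. The Bayesian decision is at least as accurate as this ML estimate, so

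$$p_{k,j}=O(\varepsilon n),\qquad j\ge w.\tag{11}$$

For a given $\theta'$, let $S_j=\{\theta_j=\theta'\}$, and define the *level* $y_{k,j}$ by $\mu_{k,j}(\theta')=\varepsilon e^{ny_{k,j}}$. For any event $E$ known to agent $k$ at time $j$, the definition of the posterior gives

$$\mathbb P[E,\ y_{k,j}\ge y]\le\varepsilon^{-1}e^{-ny}\,\mathbb P[E,\ y_{k,j}\ge y,\ S_j],\tag{12}$$

$$\mathbb P[E,\ y_{k,j}<y,\ S_j]\le2\varepsilon e^{ny}\,\mathbb P[E\setminus S_j]\qquad\text{if }\varepsilon e^{ny}\le\tfrac12.\tag{13}$$

Every entry $\mu$ of the posterior satisfies $\mathbb E[\mu(1-\mu)]\le p_{k,j}$. By (11) and Markov's inequality,

$$\mathbb P[y_{k,j}\ge y,\ S_j^c]=O(ne^{-ny}).\tag{14}$$

Fix $i_0\ge2w$ and a pair with $q_{\theta\theta'}>0$. Let $\Omega$ be the event that the state is $\theta$ throughout $(i_0-w,i_0+w]$. Let $J$ be the event that it is $\theta$ on $(i_0-w,i_0]$ and $\theta'$ on $(i_0,i_0+w]$. Then

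$$\mathbb P[\Omega]=\nu_\theta-o(1),\qquad\mathbb P[J]=(1-o(1))\,\varepsilon\nu_\theta q_{\theta\theta'}.\tag{15}$$

Put $\mathbb Q=\mathbb P[\,\cdot\,|J]$.

### A. Lower Bound

Take $m_k(\theta)$ to be the unit vector at $\theta$. A different message requires $1-\mu_{k,j}(\theta)\ge\gamma/2$. Jointly with $\theta_j=\theta$, this has probability at most $2p_{k,j}/\gamma=O(ne^{-n\beta})$. Thus, conditionally on $\Omega$, the bounds (1) hold on $(i_0,i_0+w]$ with exponents $1$ and $\beta$.

By the Markov property, the past has the same law given $\Omega$ and given $J$. Appendix A and (5) now show that, for $t<T_{\theta\theta'}$, agent $k$ decides $\theta$ throughout $(i_0,i_0+tn]$ with $\mathbb Q$-probability $1-o(1)$.

For fixed $i$, the events $J$ associated with different pairs or different $i_0\in[i-w,i)$ are disjoint. Sum (15) over $i_0\in[i-tn,i)$ for each pair, and let $t\uparrow T_{\theta\theta'}$. This gives the lower bound in (7).

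### B. Growth of the Beliefs

**Lemma 3 (Pooling of evidence).** *For every sufficiently small $\kappa>0$, there is $c>0$ such that $\mathbb Q[y_{\ell,j}<1-2\kappa]\le e^{-cn}$ for all agents $\ell$ and all $j$ with*

$$i_0+(T_{\theta\theta'}+4\kappa/d_{\max})n\le j<i_0+w.$$

*Proof:* Take $\kappa$ with $\beta+3\kappa<1$ and $4\kappa<d_{\max}$. Every level at which we read a message is at least $\beta+\kappa/4$. At such levels, the rounding error is an exponentially small fraction of the belief.

**Step 1: after a change, evidence spreads.** Let $y\in[\beta+\kappa/2,1-\kappa]$ and $0<\eta\le\kappa/4$. We claim that, for any agents $k,\ell$,

$$\mathbb P[y_{k,j}\ge y,\ y_{\ell,j+N}<y-\eta,\ S_{j+N+1}]=O(\varepsilon ne^{-n\eta/N}).\tag{16}$$

First let $k'$ be $k$ or an agent that hears $k$, and let $z\in[y-\eta,y]$. Let $E$ be the event that the rounded value of $\mu_{k,j}(\theta')$ is at least $\frac34\varepsilon e^{nz}$. This event is known to $k'$ at time $j+1$. It contains $\{y_{k,j}\ge z\}$ and implies $\mu_{k,j}(\theta')\ge\frac12\varepsilon e^{nz}$. By (14), $\mathbb P[E\setminus S_{j+1}]=O(ne^{-nz}+\varepsilon)$. Hence (13) gives

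$$\mathbb P[y_{k,j}\ge z,\ y_{k',j+1}<z-\eta/N,\ S_{j+1}]=O(\varepsilon ne^{-n\eta/N}).$$

Apply this along a walk of $N$ steps from $k$ to $\ell$, allowing pauses. This proves (16) on the event that the state is $\theta'$ throughout $[j,j+N+1]$. Otherwise, either $\theta_j\ne\theta'$ and a transition follows, or at least two transitions occur. By (14) and the Markov property, these cases contribute $O(\varepsilon ne^{-ny}+\varepsilon^2)$, which is within the bound.

**Step 2: in any state, persistent evidence is shared.** With $y,\eta$ as above, let $\ell\in\mathcal N_k$. Let $E$ be the event that $y_{k,j-N}\ge y$ and that the rounded value of $\mu_{\ell,j}(\theta')$ is at most $2\varepsilon e^{n(y-\eta)}$. Agent $k$ knows $E$ at time $j+1$, and $E$ implies $y_{\ell,j}<y-\eta/2$. Using (12) at time $j+1$, followed by (16), we get

$$\mathbb P[y_{k,j-N}\ge y,\ y_{k,j+1}\ge y,\ y_{\ell,j}<y-\eta]=O\big(ne^{-n(y+\eta/(2N))}\big).\tag{17}$$

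From now on, let $y\in[\beta+\kappa,1-\kappa]$. Let $U_{k,j}(y)$ be the event that $y_{k,j'}\ge y$ whenever $|j'-j|\le N^2$.

Apply (17) backwards along a path of at most $N-1$ edges from any agent to $k$. At step $m$, shorten the time interval by $N$ at each end and allow the loss $\eta_m=\eta(5N)^{m-N}$. The earlier losses total at most $\eta_m/(4N)$. The exceptional probability at step $m$ therefore has exponent at least $y+\eta_m/(4N)$. The total loss is less than $\eta$, so for some $c(\eta)>0$,

$$\mathbb P\big[U_{k,j}(y),\ \min_\ell y_{\ell,j}<y-\eta\big]\le e^{-n(y+c(\eta))}.\tag{18}$$

**Step 3: evidence is supported by local data.** Let $O_\ell$ be the event that agent $\ell$'s ML estimate from $(i_0-w,i_0]$ equals $\theta$. Then

$$\mathbb P[O_\ell\setminus\Omega]=O(\varepsilon n),\qquad\mathbb P[\Omega\setminus O_\ell]\le\varepsilon^2,\qquad\mathbb Q[O_\ell^c]\le\varepsilon^2.\tag{19}$$

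Set

$$\zeta=\frac{\kappa\,d_{\max}}{4(N+2)d_{\rm sum}},\qquad u=\Big\lfloor\frac{n(y-2\zeta)}{d_{\rm sum}}\Big\rfloor,\qquad v=\Big\lfloor\frac n{d_{\rm sum}}\Big\rfloor.$$

For $j\in[i_0+v,i_0+w]$, let $Z_\ell$ be the sum of agent $\ell$'s last $u$ log-likelihood ratios up to time $j$. We claim that for some $c_1>0$, independent of $y$ and $\eta$,

$$\mathbb P[O_\ell,\ y_{\ell,j}\ge y-\zeta,\ Z_\ell<ud_\ell-\zeta n,\ S_j]\le\varepsilon e^{-c_1n}.\tag{20}$$

Split according to the states in $(i_0-w,j]$.

- Two or more transitions have probability $O(\varepsilon^2n^2)$.
- A constant state other than $\theta$ on $(i_0-w,i_0]$ contributes at most $\varepsilon^2$, because of $O_\ell$.
- A single transition preceding the last $u$ samples contributes $O(\varepsilon n)e^{-cn}$, by Chernoff's bound for $Z_\ell$.

It remains to consider a transition $\theta\to\theta'$ followed by $s\le u$ samples. Each value of $s$ has probability $O(\varepsilon)$. Condition on this transition and compare with no transition, using (8) with $h=n(y-3\zeta/2)$. By (14), the first term for the event $\{y_{\ell,j}\ge y-\zeta\}$ is $O(ne^{-n\zeta/2})$. The second term is exponentially small in $n$ by Assumption 4, because $h\ge sd_{\rm sum}+n\zeta/2$. Summing over $s$ proves (20).

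Now fix $\eta=\min\{\zeta,c_1/2\}$. Equations (12) and (20) yield

$$\mathbb P[O_\ell,\ y_{\ell,j}\ge y-\eta,\ Z_\ell<ud_\ell-\zeta n]\le e^{-n(y+c_1/2)}.\tag{21}$$

**Step 4: the level rises.** Let $k$ be an agent with $d_k=d_{\max}$. Let $W$ be the sum of its log-likelihood ratios over $(j-v,j-u]$, and put

$$E=O_k\cap U_{k,j}(y)\cap\{W\ge(v-u)d_{\max}/2\}.$$

By (18), (19) and (21), outside a set of probability $e^{-n(y+c)}$, the event $E$ implies both $\Omega$ and $Z_\ell\ge ud_\ell-\zeta n$ for every $\ell$. In that case

$$W+\sum_\ell Z_\ell\ \ge\ n\Big(y-(N+2)\zeta+\frac{\kappa d_{\max}}{2d_{\rm sum}}\Big)-O(1)\ =\ n\Big(y+\frac{\kappa d_{\max}}{4d_{\rm sum}}\Big)-O(1).$$

Given $\Omega$, the exponential of the left side has mean one, since it involves distinct independent samples. Markov's inequality gives $\mathbb P[E]\le e^{-n(y+2c_2)}$ for some $c_2\in(0,\kappa/2)$ independent of $y$.

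Agent $k$ knows $E$ from time $j+N^2$ on. By (13) and (15),

$$\mathbb Q[E,\ y_{k,j'}<y+c_2]=O(e^{-c_2n}),\qquad j+N^2\le j'\le i_0+w.$$

Under $\mathbb Q$, the event $O_k$ and the condition on $W$ fail with exponentially small probability. We conclude the following, for any $j_1\ge i_0+v$. If the level of $k$ is at least $y$ throughout $[j_1,i_0+w]$, then it is at least $y+c_2$ throughout $[j_1+2N^2,i_0+w]$, except with exponentially small $\mathbb Q$-probability.

**Step 5: iteration.** Let $s_0=\lceil n(\beta+3\kappa)/d_{\max}\rceil$. Let $E_0$ be the event that $O_k$ holds and that agent $k$'s first $s_0$ log-likelihood ratios after $i_0$ sum to at least $n(\beta+2\kappa)$. Then $\mathbb Q[E_0^c]\le e^{-cn}$ and $\mathbb P[E_0]\le e^{-n(\beta+2\kappa)}+O(\varepsilon n)$. By (13) and (15), the level of $k$ is at least $\beta+\kappa$ throughout $[i_0+s_0,i_0+w]$, except with exponentially small $\mathbb Q$-probability.

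Start at $j_1=i_0+\max\{s_0,v\}$ and apply Step 4 at most $\lceil1/c_2\rceil$ times. The level of $k$ reaches $1-\kappa$ within a bounded number of further instants. Finally, (16) carries the level $1-2\kappa$ to every agent in $N$ more instants. ∎

### C. Upper Bound

Choose $r=\lceil K_1\kappa n\rceil$, with $K_1$ independent of $\kappa$, so that a local ML estimate from $r$ samples errs with probability at most $e^{-3\kappa n}$. For an arbitrary agent $k$, let $z_{\rm old}$ be its ML estimate from $(i-r-w,i-r]$, and let $z_{\rm new}$ be its ML estimate from $(i-r,i]$.

Consider the rule that outputs $z_{\rm new}$ if $\mu_{k,i-r}(z_{\rm new})\ge e^{-2\kappa n}$, and $z_{\rm old}$ otherwise. Its error probability is at least $p_{k,i}$, by optimality of the Bayesian decision.

A transition in the last $r$ steps has probability $O(\kappa\varepsilon n)$, with a constant independent of $\kappa$. Two transitions within $3w$ instants of $i$ have probability $O(\varepsilon^2n^2)$. Outside these events, the rule can err in two ways.

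- *The estimate $z_{\rm new}$ is wrong.* An error then requires that $z_{\rm old}$ be wrong or that some wrong hypothesis have belief at least $e^{-2\kappa n}$ at time $i-r$. By (14) and the choice of $w$, this has probability $O(\varepsilon ne^{2\kappa n})$. Given the states, the last $r$ samples are independent of the earlier data. This case therefore contributes $O(\varepsilon ne^{-\kappa n})$.
- *The estimate $z_{\rm new}$ is right.* An error then requires that $z_{\rm old}$ be wrong and that $\mu_{k,i-r}(\theta_i)<e^{-2\kappa n}$. Apart from probability $\varepsilon^2$, one of the events $J$ occurs, with $i-r-w<i_0<i-r$. By Lemma 3 and (15), each pair contributes at most $\varepsilon n\,\nu_\theta q_{\theta\theta'}(T_{\theta\theta'}+4\kappa/d_{\max}+o(1))$.

Adding these contributions gives

$$p_{k,i}\le\varepsilon n\Big(\sum_{\theta\ne\theta'}\nu_\theta q_{\theta\theta'}T_{\theta\theta'}+O(\kappa)+o(1)\Big).$$

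Letting $\varepsilon\to0$ and then $\kappa\to0$ completes the proof. ∎
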